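# Sharp convergence rates and the best step size of the multiobjective proximal gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex problems, the multiobjective proximal gradient method with step size $1/\ell<1/L$ is known to reduce the standard merit function to $\ell R/(2k)$ in $k$ iterations. Here $L$ is a Lipschitz constant of the gradients and $R$ is a squared initial distance. We prove the bound $\ell R/(4k)$, which is attained for every $k$ and every number of objectives. We then treat all step sizes between $1/L$ and $2/L$ and find the exact asymptotic constant of the gap to an arbitrary comparison point. In this range, two objectives are strictly harder than one. The best constant step size is $6/(5L)$, with worst case asymptotic to $2LR/(9k)$, while a two-stage rule reaches $(1+o(1))LR/(8k)$. For strongly convex problems, we obtain the optimal linear factor, which is the square of the known one.

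## 1 Introduction

Multiobjective optimization deals with several criteria that have to be made small by one decision vector. We study the problem

$$\min_{x\in\mathbf R^n}\ F(x):=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i, \tag{1}$$

where each $f_i\colon\mathbf R^n\to\mathbf R$ is convex with an $L$-Lipschitz gradient, $L>0$, and each $g_i\colon\mathbf R^n\to\mathbf R\cup\{\infty\}$ is closed, proper and convex. Tanabe, Fukuda and Yamashita [9] introduced a proximal gradient method for (1), which needs no line search when its parameter satisfies $\ell>L/2$.

The complexity of multiobjective steepest descent was studied in [3], with a measure that depends on the algorithm. Tanabe [8] used instead the merit function

$$w(x):=\sup_{y\in\operatorname{dom}F}\ \min_{1\le i\le m}\{F_i(x)-F_i(y)\}$$

and proved for $\ell>L$ that

$$w(x^k)\le\frac{\ell R}{2k}; \tag{2}$$

see [8, Theorem 5.4] and its refinement [10, Theorem 5.2]. The versions of the constant $R$ are compared in Sect. 2. The same factor $1/(2k)$ appears in recent extensions to Hölder gradients [4] and to probability measures [6], and we know of no better bound for this method. The order $1/k^2$ can be reached with momentum [11], but that is a different algorithm, which need not decrease the objectives at each step.

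For $m=1$, tight bounds have come from the performance estimation approach of Drori and Teboulle [2]. The tight factor for the proximal gradient method with $\ell\ge L$ is $1/(4k)$; see Taylor, Hendrickx and Glineur [12] and Teboulle and Vaisbourd [14]. Those arguments use the same function at every iteration. For $m\ge2$, each iteration is a proximal gradient step for a different weighted sum of the objectives, and some scalar conclusions turn out to be false.

In this paper, we determine the worst case of the multiobjective method. Put $h:=L/\ell\in(0,2)$ and

$$C(h):=\begin{cases}\dfrac{(2-h)^2}{3-2h},&1<h\le\sqrt2,\\[2mm]\dfrac{4(h-1)^2}{(2-h)^2},&\sqrt2\le h<2.\end{cases} \tag{3}$$

Our main result (Theorems 3.1 and 3.2) is that, for all $k\ge1$ and $y\in\operatorname{dom}F$,

$$\min_i\{F_i(x^k)-F_i(y)\}\le\begin{cases}\dfrac{\ell\|x^0-y\|^2}{4k},&0<h\le1,\\[2mm]\dfrac{C(h)\,\ell\|x^0-y\|^2}{4k-2},&1<h<2.\end{cases}$$

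The first bound halves (2) and is attained for all $k$ and $m$. The second covers the step sizes left out of the convex analysis in [8, 10], and $C(h)$ cannot be decreased when $m\ge2$. Note that $C(h)>1$, whereas the asymptotic constant for the optimality gap of one objective is $1$.

The paper is organized in the following way. Sect. 2 collects notation and basic inequalities. The upper bounds are proved in Sect. 3. In Sect. 4, we construct worst-case problems and optimize the step size. Sect. 5 treats strongly convex problems, and Sect. 6 contains final remarks.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, inequalities between vectors are componentwise, and $\operatorname{dom}F:=\bigcap_i\operatorname{dom}g_i$. A function $g$ has convexity parameter $\nu\ge0$ if $g-\frac\nu2\|\cdot\|^2$ is convex. A point $x\in\operatorname{dom}F$ is *weakly Pareto optimal* if no $y$ satisfies $F(y)<F(x)$, which is equivalent to $w(x)=0$. It is *Pareto optimal* if $F(y)\le F(x)$ implies $F(y)=F(x)$.

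We start with some standard facts.

**Lemma 2.1.** *Let $f\colon\mathbf R^n\to\mathbf R$ be convex with an $L$-Lipschitz gradient, and let $B(u,v):=f(u)-f(v)-\nabla f(v)^\top(u-v)$. For all $u,v,y$, with $s:=\nabla f(u)-\nabla f(v)$, we have*

$$\frac1{2L}\|s\|^2\le B(u,v)\le\frac L2\|u-v\|^2, \tag{4}$$

$$B(u,v)\le s^\top(u-v)-\frac1{2L}\|s\|^2, \tag{5}$$

$$B(y,v)=B(y,u)+B(u,v)+s^\top(y-u). \tag{6}$$

*Proof.* For (4), see [5, Theorem 2.1.5]. Identity (6) follows from the definition of $B$. Taking $y=v$ in (6) and using (4) gives (5). □

Next, we recall the method. For $x\in\operatorname{dom}F$, let

$$\psi_x(d):=\max_i\{\nabla f_i(x)^\top d+g_i(x+d)-g_i(x)\}.$$

**Algorithm 2.1** ([9], [8, Algorithm 5.3])**.**

*Step 1: Take $\ell>L/2$ and $x^0\in\operatorname{dom}F$, and let $k:=0$.*

*Step 2: Let $d^k$ be the unique minimizer of $\psi_{x^k}(d)+\frac\ell2\|d\|^2$.*

*Step 3: Let $x^{k+1}:=x^k+d^k$, increase $k$ by one, and return to Step 2.*

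If $d^k=0$, the sequence is constant from then on. We call $1/\ell$ the step size. The following lemma attaches a weighted sum of the objectives to each iteration, as in [8, Lemma 5.5]. It requires no constraint qualification.

**Lemma 2.2.** *Let $\nu\ge0$ be a convexity parameter of every $g_i$. For each $k$, there is $\lambda^k\ge0$ with $\sum_i\lambda_i^k=1$ that has the following properties. Put $\bar f_k:=\sum_i\lambda_i^kf_i$ and, on $\operatorname{dom}F$, $\bar g_k:=\sum_i\lambda_i^kg_i$ and $\bar F_k:=\bar f_k+\bar g_k$. Let $B_k$ be the function $B$ associated with $\bar f_k$. Then, for all $y\in\operatorname{dom}F$, $j\ge0$ and $i$,*

$$\bar g_k(y)\ge\bar g_k(x^{k+1})-(\nabla\bar f_k(x^k)+\ell d^k)^\top(y-x^{k+1})+\frac\nu2\|y-x^{k+1}\|^2, \tag{7}$$

$$\psi_{x^k}(d^k)\le-(\ell+\nu/2)\|d^k\|^2, \tag{8}$$

$$\bar F_k(x^{k+1})-\bar F_k(y)\le\ell(d^k)^\top(y-x^{k+1})+B_k(x^{k+1},x^k)-B_k(y,x^k), \tag{9}$$

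$$\bar F_k(x^{j+1})-\bar F_k(x^j)\le-\ell\|d^j\|^2+B_k(x^{j+1},x^j), \tag{10}$$

$$F_i(x^{j+1})-F_i(x^j)\le-(\ell-L/2)\|d^j\|^2. \tag{11}$$

*Proof.* The functions

$$\varphi_i(y):=\nabla f_i(x^k)^\top(y-x^k)+g_i(y)-g_i(x^k)+\frac\ell2\|y-x^k\|^2$$

are finite and convex on the convex set $\operatorname{dom}F$. Let $\theta:=\max_i\varphi_i(x^{k+1})$. No point of this set satisfies $\varphi_i<\theta$ for all $i$. By the convex theorem of the alternative [7, Theorem 21.1], some convex combination satisfies $\sum_i\lambda_i^k\varphi_i\ge\theta$ on $\operatorname{dom}F$.

Hence $x^{k+1}$ minimizes this combination, with value $\theta$. Its optimality condition gives (7), and the equality of the values gives

$$\psi_{x^k}(d^k)=\nabla\bar f_k(x^k)^\top d^k+\bar g_k(x^{k+1})-\bar g_k(x^k).$$

Thus, (7) with $y=x^k$ is (8). Inequality (9) follows from (7) and the definition of $B_k$. Finally, (8) at iteration $j$ shows that

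$$\nabla f_i(x^j)^\top d^j+g_i(x^{j+1})-g_i(x^j)\le-\ell\|d^j\|^2\quad\text{for all } i.$$

Averaging with the weights $\lambda^k$ gives (10), and using (4) gives (11). □

Let $\Omega:=\{x\mid F(x)\le F(x^0)\}$, and define

$$\sigma_k(y):=\min_i\{F_i(x^k)-F_i(y)\},\qquad R:=\sup_{x\in\Omega}\ \inf_{y:\,F(y)\le F(x)}\|x^0-y\|^2,\qquad \bar R:=\sup_{x\in\Omega}\|x^0-x\|^2.$$

The proof in [8] gives (2) with $\bar R$. Under the assumptions of [10], the constant used there lies between $R$ and $\bar R$. We state upper bounds with $R$ and lower bounds with $\bar R$, so that they apply to each version.

**Lemma 2.3.** *If $c>0$ and $\sigma_k(y)\le c\|x^0-y\|^2$ for all $y\in\operatorname{dom}F$, then $w(x^k)\le cR$.*

*Proof.* By (11), we have $x^k\in\Omega$, so $\sigma_k(x)<0$ for $x\notin\Omega$. If $x\in\Omega$ and $F(y)\le F(x)$, then $\sigma_k(x)\le\sigma_k(y)\le c\|x^0-y\|^2$. Take the infimum over $y$ and then the supremum over $x$. □

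## 3 Convergence rates in the convex case

Dividing all $f_i$ and $g_i$ by $\ell$, and replacing $\ell$ by $1$, leaves the iterates unchanged. In the lemmas and proofs of this section, we therefore assume that $\ell=1$ and $L=h$. We fix $y\in\operatorname{dom}F$ and write $r_j:=\|x^j-y\|$.

### 3.1 Step sizes up to $1/L$

Our approach is to follow each weighted sum $\bar F_p$ from iteration $p$ to the end of the run. By (9) and (10), this accumulates linearization errors. The first lemma bounds them by a quantity that vanishes when the iterates move straight toward $y$ at a suitable constant speed.

**Lemma 3.1.** *Let $f$ and $B$ be as in Lemma 2.1, and let $k\ge1$ and $b\ge1$. Define*

$$b_j:=b+k-j,\qquad z_j:=\frac{y-x^j}{b_j},\qquad \Delta_j:=z_j-z_{j+1}.$$

*Then, for $0\le p<k$,*

$$\sum_{j=p}^{k-1}B(x^{j+1},x^j)-B(y,x^p)\le\frac h2\sum_{j=p}^{k-1}b_jb_{j+1}\|\Delta_j\|^2.$$

*Proof.* Let $v_j:=\nabla f(x^j)-\nabla f(x^p)$. From (5) and Young's inequality,

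$$B(x^{j+1},x^j)\le(v_{j+1}-v_j)^\top z_p+\frac h2\|d^j-z_p\|^2.$$

Moreover, $b\ge1$, (6) and (4) give

$$B(y,x^p)\ge\frac1bB(y,x^p)\ge\frac{\|v_k\|^2}{2hb}+v_k^\top z_k.$$

Since $v_p=0$, the left-hand side of the claim is at most

$$\frac h2\sum_{j=p}^{k-1}\|d^j-z_p\|^2+v_k^\top(z_p-z_k)-\frac{\|v_k\|^2}{2hb}\le\frac h2\left[\sum_{j=p}^{k-1}\|d^j-z_p\|^2+b_k\|z_k-z_p\|^2\right]. \tag{12}$$

Now, $d^j=b_jz_j-b_{j+1}z_{j+1}=z_j+b_{j+1}\Delta_j$ and $z_{j+1}=z_j-\Delta_j$. Expanding the squares, we get

$$\|d^j-z_p\|^2+b_{j+1}\|z_{j+1}-z_p\|^2-b_j\|z_j-z_p\|^2=b_jb_{j+1}\|\Delta_j\|^2.$$

Summation over $j=p,\dots,k-1$ shows that the bracket in (12) equals $\sum_{j=p}^{k-1}b_jb_{j+1}\|\Delta_j\|^2$. □

We now combine these estimates over $p$. For $a=0$, the weights below have the form familiar from the scalar analyses [2, 12]. The shift $a$ will be needed for long steps.

**Lemma 3.2.** *Let $k\ge1$, and suppose that one of the following conditions holds.*

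1. *$a=0$ and $h\le1$.*
2. *$a\ge1/2$ and $h\le3/2$.*
3. *$a=1$ and $(2-h)(k+1)\ge1$.*

*Then, we have*

$$4k\,\sigma_k(y)+2a\sum_{j=0}^{k-1}\|d^j\|^2\le r_0^2.$$

*Proof.* Use the notation of Lemma 3.1 with $b:=k+a$, so that $b_j=2k+a-j$. For each $p<k$, we have $\sigma_k(y)\le\bar F_p(x^k)-\bar F_p(y)$. Hence (9), (10) and Lemma 3.1 for $\bar f_p$ yield

$$\sigma_k(y)\le(d^p)^\top(y-x^{p+1})-\sum_{j=p+1}^{k-1}\|d^j\|^2+\frac h2\sum_{j=p}^{k-1}b_jb_{j+1}\|\Delta_j\|^2. \tag{13}$$

Define

$$A_j:=\frac{j+a}{b_j}=\frac{2b}{b_j}-1,\qquad \alpha_j:=A_{j+1}-A_j=\frac{2b}{b_jb_{j+1}}>0.$$

Note that $A_k=1$ and $A_{j+1}-A_0=2b(j+1)/(b_0b_{j+1})$. Multiplying (13) by $\alpha_p$ and summing over $p$, we obtain

$$(1-A_0)\sigma_k(y)+A_0\sum_{j=0}^{k-1}\|d^j\|^2\le\sum_{j=0}^{k-1}\left[T_j+\frac{hb(j+1)}{b_0}\,b_j\|\Delta_j\|^2\right], \tag{14}$$

where $T_j:=\alpha_j(d^j)^\top(y-x^{j+1})-A_j\|d^j\|^2$. Substituting $d^j=z_{j+1}+b_j\Delta_j$ gives

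$$\begin{aligned}T_j&=\|z_{j+1}\|^2+2(k-j)\Delta_j^\top z_{j+1}-(j+a)b_j\|\Delta_j\|^2\\&=(k-j)\|z_j\|^2-(k-j-1)\|z_{j+1}\|^2-\bigl(k-j+(j+a)b_j\bigr)\|\Delta_j\|^2,\end{aligned}$$

where the second equality uses $z_j=z_{j+1}+\Delta_j$. Since $k-j=b_j-b$, the right-hand side of (14) equals

$$k\|z_0\|^2-\sum_{j=0}^{k-1}b_jS_j\|\Delta_j\|^2,\qquad S_j:=j+1+a-\frac b{b_j}-\frac{hb(j+1)}{b_0}.$$

We claim that $S_j\ge0$. As $S_j$ is concave in $j\in[0,k-1]$, only the endpoints have to be checked. In all three cases $h\le1+a$, so

$$b_0S_0=(1+a)(2k+a)-(1+h)(k+a)\ge a(k-1)\ge0.$$

Next, $S_{k-1}=b\bigl(b/(b+1)-hk/b_0\bigr)$ has the sign of

$$Q:=(k+a)(2k+a)-hk(k+a+1).$$

In case 1, $Q\ge k(k-1)\ge0$. In case 2,

$$Q\ge\tfrac12k^2+\tfrac32(a-1)k+a^2\ge\tfrac14(2k-1)(k-1)\ge0.$$

In case 3, $Q=(2-h)k(k+2)-(k-1)>0$. This proves the claim.

Consequently, the right-hand side of (14) is at most $kr_0^2/b_0^2$. We finish by multiplying by $2b_0$ and using $A_0=a/b_0$ and $1-A_0=2k/b_0\le1$. □

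The first main theorem is now immediate.

**Theorem 3.1.** *If $\ell\ge L$, then for all $k\ge1$ and $y\in\operatorname{dom}F$, the iterates of Algorithm 2.1 satisfy*

$$\sigma_k(y)\le\frac{\ell\|x^0-y\|^2}{4k}\qquad\text{and}\qquad w(x^k)\le\frac{\ell R}{4k}.$$

*Proof.* Apply case 1 of Lemma 3.2, and then Lemma 2.3. □

### 3.2 Step sizes between $1/L$ and $2/L$

When $h>1$, an iteration may move away from a point that dominates all the iterates. The next lemma shows that only the first iteration has to be charged for this effect. Write

$$\delta:=\bar F_0(x^1)-\bar F_0(y).$$

**Lemma 3.3.** *Let $1<h<2$. Suppose that either $\tau=4/(2-h)$, or $h\le\sqrt2$ and $\tau=2(2-h)/(3-2h)$. If $k\ge1$ and $\sigma_k(y)\ge0$, then*

$$(4k-2)\,\sigma_k(y)\le r_1^2+\tau\delta.$$

*Proof.* In both cases $\tau\ge2$. From (11), we have

$$\sigma_k(y)\le\bar F_0(x^k)-\bar F_0(y)\le\delta-\left(1-\frac h2\right)\sum_{j=1}^{k-1}\|d^j\|^2. \tag{15}$$

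This proves the claim if $\tau\ge4k-2$. So let $\tau<4k-2$, which forces $k\ge2$, and put $a:=\tau(2-h)/4$.

For the first choice of $\tau$, we have $a=1$ and $(2-h)k>1$. For the second, we have $a=(2-h)^2/(6-4h)\ge1/2$ and $h\le3/2$. Thus, Lemma 3.2 applies to the $k-1$ iterations starting at $x^1$, and gives

$$4(k-1)\sigma_k(y)+\tau\left(1-\frac h2\right)\sum_{j=1}^{k-1}\|d^j\|^2\le r_1^2.$$

Adding $\tau$ times (15), we get $(4k-4+\tau)\sigma_k(y)\le r_1^2+\tau\delta$, which implies the claim. □

It remains to analyze a single iteration.

**Lemma 3.4.** *For all $h\in(0,2)$ and $t\in[0,1)$, we have*

$$2\delta\le\left(1-\frac{ht}{1+t}\right)r_0^2-\left(1-\frac{ht}{1-t^2}\right)r_1^2+\left(\frac h{1+t}-1\right)\|d^0\|^2.$$

*Proof.* Let $v:=\nabla\bar f_0(x^1)-\nabla\bar f_0(x^0)$, $s:=\nabla\bar f_0(y)-\nabla\bar f_0(x^0)$ and $D:=B_0(x^1,x^0)-B_0(y,x^0)$. Then

$$D\le v^\top d^0-\frac{\|v\|^2+\|s\|^2}{2h},\qquad D\le v^\top(x^1-y)-\frac{\|v-s\|^2}{2h},$$

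where the first inequality comes from (4) and (5), and the second from (4) and (6). We combine them with weights $1-t$ and $t$. Put $u:=(1-t)d^0+t(x^1-y)$. Since $(1-t)\|s\|^2+t\|v-s\|^2\ge t(1-t)\|v\|^2$, we obtain

$$D\le v^\top u-\frac{1-t^2}{2h}\|v\|^2\le\frac{h\|u\|^2}{2(1-t^2)}.$$

Here $\|u\|^2=(1-t)\|d^0\|^2+tr_1^2-t(1-t)r_0^2$. The claim follows because (9) reads $2\delta\le r_0^2-r_1^2-\|d^0\|^2+2D$. □

**Theorem 3.2.** *If $1<h=L/\ell<2$, then for all $k\ge1$ and $y\in\operatorname{dom}F$, the iterates of Algorithm 2.1 satisfy*

$$\sigma_k(y)\le\frac{C(h)\,\ell\|x^0-y\|^2}{4k-2}\qquad\text{and}\qquad w(x^k)\le\frac{C(h)\,\ell R}{4k-2},$$

*where $C(h)$ is defined by (3).*

*Proof.* We may assume that $\sigma_k(y)\ge0$. By Lemmas 3.3 and 2.3, it suffices to show that $r_1^2+\tau\delta\le C(h)r_0^2$ for an admissible $\tau$.

If $h\le\sqrt2$, take $t=h-1$ in Lemma 3.4. This gives

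$$2\delta\le(2-h)r_0^2-\frac{3-2h}{2-h}r_1^2,$$

which is the required inequality with $\tau=2(2-h)/(3-2h)$.

If $h\ge\sqrt2$, take $t=(2-h)/h$. The coefficient of $\|d^0\|^2$ is then $h^2/2-1\ge0$. Inserting $\|d^0\|^2\le(r_0+r_1)^2\le r_0^2/t+r_1^2/(1-t)$, we get

$$2\delta\le\frac{2(h-1)^2}{2-h}r_0^2-\frac{2-h}2r_1^2,$$

which is the required inequality with $\tau=4/(2-h)$. □

**Remark 3.1.** For one objective, the factor $C(h)$ disappears asymptotically. Let $m=1$ and $\ell=1$, and let $y$ be a minimizer. The iteration map is nonexpansive and fixes $y$, so $r_j\le r_0$. Lemma 3.3 for the run starting at $x^J$, together with Theorem 3.2, gives for $k>J$

$$(4(k-J)-2)\,\sigma_k(y)\le r_{J+1}^2+\tau\sigma_{J+1}(y)\le\left(1+\frac{\tau C(h)}{4J+2}\right)r_0^2.$$

With $J=\lfloor\sqrt k\rfloor$, we obtain $\sigma_k(y)\le(1+o(1))r_0^2/(4k)$, uniformly over all problems.

## 4 Lower bounds and the choice of the step size

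In this section, we show that the constants of Sect. 3 are optimal, and we use them to select the step size. For fixed $m$ and $h$, define

$$E_k(h):=\sup\frac{\sigma_k(y)}{\ell\|x^0-y\|^2},\qquad \bar E_k(h):=\sup\frac{w(x^k)}{\ell\bar R}.$$

The suprema run over all dimensions, all problems (1) with $L/\ell=h$, and all $x^0,y\in\operatorname{dom}F$ for which the denominator is positive and finite. Lemma 2.3 gives $\bar E_k(h)\le E_k(h)$.

### 4.1 Lower bounds

For short steps, the usual scalar example (cf. [12]) is enough.

**Example 4.1.** Let the step sizes $1/\ell_0,\dots,1/\ell_{k-1}$ have sum $T$. Take $n=1$ and $x^0=1$. For all $i$, let $f_i(x)=x/(2T)$ and let $g_i$ be the indicator function of $[0,\infty)$. Then $x^k=1/2$, $R=\bar R=1$ and $w(x^k)=1/(4T)$.

For long steps, we need two objectives. The first one produces an initial step away from $y$, and the second one controls all later steps and makes them slow.

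**Lemma 4.1.** *Let $1<h<2$, and let $q\colon\mathbf R^2\to\mathbf R$ be convex with an $h$-Lipschitz gradient. Suppose that $u,v,y\in\mathbf R^2$ satisfy $v=u-\nabla q(u)$ and $q(y)<q(v)$. Let $\varepsilon>0$, and let $k\ge2$ satisfy $k(q(v)-q(y))\ge2\|v-y\|^2$. Then, there are a problem (1) with $m=2$, $n=3$, $L=h$ and points $x^0,\hat y\in\operatorname{dom}F$ such that, for $\ell=1$,*

$$\sigma_k(\hat y)\ge\frac{\|v-y\|^2}{4k},\qquad \|x^0-\hat y\|^2\le\|u-y\|^2+\varepsilon,\qquad \bar R\le\max\{\|u-y\|^2,\|u-v\|^2\}+\varepsilon.$$

*Proof.* After a translation, $y=0$. Let $\beta:=\|v\|>0$ and $\phi(s):=\beta s/(2k)+\kappa s^2/2$. Define

$$s_1:=\beta,\qquad s_j-s_{j+1}=\phi'(s_{j+1})\quad(1\le j<k),\qquad s_{k+1}:=0.$$

For $\kappa=0$, we have $s_k=(k+1)\beta/(2k)$. By continuity, we can fix $\kappa>0$ such that

$$s_1>\dots>s_k>0,\qquad \phi(s_k)>\frac{\beta^2}{4k},\qquad \phi'(\beta)<\frac\beta k.$$

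Put $p_0:=u$ and $p_j:=s_jv/\beta$ for $1\le j\le k+1$. Since $v$ does not minimize $q$, we have $\nabla q(u)\ne0$. Thus $h<2$ and convexity give $q(u)>q(v)\ge q(p_j)$ for $j\ge1$, and the points $p_0,\dots,p_{k+1}$ are distinct.

*The problem.* With a constant $M$ to be chosen, set $\gamma_{1,0}:=1$, $\gamma_{2,0}:=M$ and

$$\gamma_{1,j}:=q(v)-q(p_j)-2(\phi(\beta)-\phi(s_j)),\qquad \gamma_{2,j}:=\phi(s_j)\qquad(1\le j\le k+1).$$

For $\eta>0$, let $P_j:=(p_j,\eta\|p_j\|^2)\in\mathbf R^3$. Define $f_1(p,\zeta):=q(p)$, $f_2:=0$ and

$$g_i(x):=\min\Bigl\{\sum_j\theta_j\gamma_{i,j}\ \Bigm|\ \theta\ge0,\ \sum_j\theta_j=1,\ \sum_j\theta_jP_j=x\Bigr\},$$

with $\min\emptyset=\infty$. These are proper polyhedral convex functions. The points $P_j$ lie on a strictly convex paraboloid, so none of them is a convex combination of the others. Hence $g_i(P_j)=\gamma_{i,j}$.

*The iterates.* For $0\le j<k$, let

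$$c_{i,j}:=\nabla f_i(P_j)^\top(P_{j+1}-P_j)+\gamma_{i,j+1}-\gamma_{i,j},$$

which does not depend on $\eta$. Take $i=1$ if $j=0$, and $i=2$ otherwise. We claim that, for large $M$ and then small $\eta$,

$$c_{i,j}=\max\{c_{1,j},c_{2,j}\}, \tag{16}$$

$$\gamma_{i,l}>\gamma_{i,j+1}+\bigl(P_j-P_{j+1}-\nabla f_i(P_j)\bigr)^\top(P_l-P_{j+1})\quad\text{for all } l\ne j+1. \tag{17}$$

For $j=0$, (16) holds for large $M$, because $c_{2,0}=\phi(\beta)-M$. For $j\ge1$, the convexity of $q$ gives $c_{1,j}\le2c_{2,j}<c_{2,j}<0$.

Since (17) consists of finitely many strict inequalities that are continuous in $\eta$, it suffices to check it at $\eta=0$. For $j=0$, it says that $\gamma_{1,l}>0$ for $l\ne1$. This is clear for $l=0$, and for $l\ge2$ convexity yields

$$\gamma_{1,l}\ge(\beta-s_l)\left(\frac{q(v)-q(0)}\beta-2\phi'(\beta)\right)>0.$$

For $j,l\ge1$, (17) reads $\phi(s_l)>\phi(s_{j+1})+\phi'(s_{j+1})(s_l-s_{j+1})$, which holds by strict convexity. For $j\ge1$ and $l=0$, it holds for large $M$. The claim is proved.

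By (17), the vector $P_j-P_{j+1}-\nabla f_i(P_j)$ is a subgradient of $g_i$ at $P_{j+1}$. Therefore $d=P_{j+1}-P_j$ minimizes

$$\nabla f_i(P_j)^\top d+g_i(P_j+d)-g_i(P_j)+\tfrac12\|d\|^2.$$

This function is a minorant of $\psi_{P_j}(d)+\frac12\|d\|^2$, and by (16) the two agree at that $d$. So the algorithm started at $x^0=P_0$ generates $x^j=P_j$ for $j\le k$.

For $\hat y:=P_{k+1}$, we get $\sigma_k(\hat y)=\min\{2\phi(s_k),\phi(s_k)\}>\beta^2/(4k)$. Finally, $\operatorname{dom}F$ is the convex hull of the points $P_j$, and $p_1,\dots,p_{k+1}$ lie on the segment $[v,y]$. Hence the two distance bounds hold for small $\eta$. □

**Theorem 4.1.** *The following statements hold.*

1. *If $m\ge1$ and $0<h\le1$, then $E_k(h)=\bar E_k(h)=1/(4k)$ for all $k\ge1$.*
2. *If $m\ge2$ and $1<h<2$, then $\lim_{k\to\infty}4kE_k(h)=C(h)$.*
3. *If $m\ge2$ and $1<h\le\sqrt5-1$, then $\lim_{k\to\infty}4k\bar E_k(h)=C(h)$.*
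4. *If $m\ge2$ and $\sqrt5-1\le h<2$, then $\liminf_{k\to\infty}4k\bar E_k(h)\ge4h^2/(4+h^2)>1$.*

*Proof.* The upper bounds come from Theorems 3.1 and 3.2, and Example 4.1 completes statement 1. For the other lower bounds, we may take $m=2$, since an objective can be repeated. Let

$$q(\xi_1,\xi_2):=\frac h2\xi_1^2+c\,\xi_2,\qquad u:=(1,0),\qquad v:=u-\nabla q(u)=(1-h,-c).$$

Suppose that $q(y)=q(v)$ and that $y$ and $v$ have different first coordinates. Then $q((1-\theta)y+\theta v)<q(v)$ for $0<\theta<1$, so Lemma 4.1 applies to this point for all large $k$. Letting $\varepsilon\to0$, $k\to\infty$ and $\theta\to0$, in this order, we obtain

$$\liminf_{k\to\infty}4kE_k(h)\ge\frac{\|v-y\|^2}{\|u-y\|^2},\qquad \liminf_{k\to\infty}4k\bar E_k(h)\ge\frac{\|v-y\|^2}{\max\{\|u-y\|^2,\|u-v\|^2\}}.$$

We use three choices of $c$ and $y$. In each of them, the two requirements on $y$ follow by substitution.

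(a) For $1<h\le\sqrt2$, let $e:=h-1$, $c:=h\sqrt{e(2-h^2)/2}$ and $y:=(1-eh,-c/e)$. With $A:=h^3(2-h)/(2e)$, we have

$$\|u-y\|^2=(3-2h)A,\qquad \|v-y\|^2=(2-h)^2A,\qquad \|u-y\|^2-\|u-v\|^2=(4-2h-h^2)A.$$

This gives statement 2 in this range. It also gives statement 3, since $4-2h-h^2\ge0$ for $h\le\sqrt5-1$.

(b) For $\sqrt2\le h<2$, let $c:=0$ and $y:=(h-1,0)$. Then $\|u-y\|=2-h$ and $\|v-y\|=2(h-1)$, which completes statement 2.

(c) Let $t:=(2-h)/(2+h)$, $c:=th$ and $y:=(1-th,-h)$. Then $\|u-y\|^2=\|u-v\|^2=h^2(1+t^2)$ and $\|v-y\|^2=2h^2(1-t)^2$. The ratio equals $4h^2/(4+h^2)$, which gives statement 4. □

In particular, for $m\ge2$, the bound $w(x^k)\le\ell R/(4k)$ holds for all problems and all $k$ if and only if $\ell\ge L$. By Remark 3.1, the asymptotic loss for $\ell<L$ does not occur with one objective.

### 4.2 The choice of the step size

The preceding results identify the constant step size with the smallest asymptotic worst case.

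**Theorem 4.2.** *With the step size $1/\ell=6/(5L)$, Algorithm 2.1 satisfies*

$$w(x^k)\le\frac{4LR}{9(2k-1)}\quad\text{for all } k\ge1.$$

*For $m\ge2$, the worst-case value of $k\,w(x^k)/(L\bar R)$ tends to $2/9$ for this step size. Its lower limit exceeds $2/9$ for every other step size in $(0,2/L)$.*

*Proof.* The bound is Theorem 3.2 with $C(6/5)=16/15$. The worst-case value in question is $k\bar E_k(h)/h$, so we compare $4k\bar E_k(h)/h$ with $8/9$ by means of Theorem 4.1. For $h\le1$, it equals $1/h\ge1$. For $1<h\le\sqrt5-1$, a range that contains $6/5$, it tends to

$$\frac{C(h)}h=\frac89+\frac{(5h-6)^2}{9h(3-2h)}.$$

For $\sqrt5-1\le h<2$, its lower limit is at least $4h/(4+h^2)\ge2/\sqrt5>8/9$. □

Since the factor $C(h)$ is caused by the first iteration, it can be removed by starting with short steps.

**Theorem 4.3.** *Let $J\ge1$ and $1<h<2$. Run Algorithm 2.1 with $\ell=L$ in the first $J$ iterations and with $\ell=L/h$ afterwards. Then, for all $k>J$,*

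$$w(x^k)\le\left(1+\sqrt{\frac8{(2-h)^3J}}\right)^2\frac{LR}{h\,(4(k-J)-2)}.$$

*For a given horizon $k$, the choice $J=\lceil\sqrt k\rceil$ and $h=2-k^{-1/10}$ yields $w(x^k)\le(1+o(1))LR/(8k)$. No prescribed sequence of step sizes in $(0,2/L)$ guarantees a bound below $L\bar R/(8k)$.*

*Proof.* Scale the problem so that $L=h$, and put $\tau:=4/(2-h)$. Fix $y$ with $\sigma_k(y)\ge0$, and write $r_j:=\|x^j-y\|$. For $p<J$, we have

$$\left(1-\frac h2\right)\|d^J\|^2\le\bar F_p(x^{p+1})-\bar F_p(y)\le\frac h2(r_p^2-r_{p+1}^2).$$

The first inequality follows from (11) and $F(y)\le F(x^k)\le F(x^{J+1})$. The second follows from (9) with $\ell=L$ and (4). Summing over $p$, we get $r_J\le r_0$ and $\|d^J\|^2\le\tau r_0^2/(2J)$.

At iteration $J$, we have $\ell=1$. Then (9), (4) and $h<2$ give $\bar F_J(x^{J+1})-\bar F_J(y)\le(d^J)^\top(y-x^J)$. Hence Lemma 3.3 for the run starting at $x^J$ shows that

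$$(4(k-J)-2)\,\sigma_k(y)\le r_J^2+(\tau-2)(d^J)^\top(y-x^J)+\|d^J\|^2\le\left(r_0+\frac\tau2\|d^J\|\right)^2.$$

The bound on $\|d^J\|$ and Lemma 2.3 give the first assertion. The second holds because $(2-h)^3J\ge k^{1/5}$. The last one is Example 4.1 with $T<2k/L$. □

## 5 Convergence rate in the strongly convex case

Let $\mu\ge0$ and $\nu\ge0$ be convexity parameters of all $f_i$ and of all $g_i$, respectively. For $\ell>L$, [8, Theorem 5.5] gives linear convergence of the iterates with factor $\sqrt{(\ell-\mu)/(\ell+\nu)}$. By estimating the search directions, we remove the square root, at the price of a constant in front. For $m=1$ and $\nu=0$, the resulting factor is the tight one of [13].

**Theorem 5.1.** *Suppose that $\mu+\nu>0$ and $\ell>L/2$, and let*

$$\rho:=\frac{\max\{\ell-\mu,\,L-\ell\}}{\ell+\nu}<1.$$

*Then $\|d^{k+1}\|\le\rho\|d^k\|$ for all $k$, and $\{x^k\}$ converges to a Pareto optimal point $x^*$. For $k\ge1$,*

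$$\|x^k-x^*\|\le\frac{\|d^0\|}{1-\rho}\,\rho^k,\qquad w(x^k)\le\frac{(\ell+\nu)^2\|d^0\|^2}{2(\mu+\nu)}\,\rho^{2k}.$$

*The factor $\rho$ cannot be decreased.*

*Proof.* Let $s^k:=\nabla\bar f_k(x^{k+1})-\nabla\bar f_k(x^k)$ and $\xi^k:=s^k-\ell d^k$. The standard inequality $(L+\mu)(s^k)^\top d^k\ge\mu L\|d^k\|^2+\|s^k\|^2$ [5, Theorems 2.1.5 and 2.1.12] can be written as

$$\left\|s^k-\frac{L+\mu}2d^k\right\|\le\frac{L-\mu}2\|d^k\|.$$

Thus $\|\xi^k\|\le\rho(\ell+\nu)\|d^k\|$. From (8), the definition of $\psi$, and (7) with $y=x^{k+2}$, we have

$$\begin{aligned}-(\ell+\nu/2)\|d^{k+1}\|^2&\ge\psi_{x^{k+1}}(d^{k+1})\\&\ge\nabla\bar f_k(x^{k+1})^\top d^{k+1}+\bar g_k(x^{k+2})-\bar g_k(x^{k+1})\\&\ge(\xi^k)^\top d^{k+1}+\frac\nu2\|d^{k+1}\|^2.\end{aligned}$$

Therefore $\|d^{k+1}\|\le\|\xi^k\|/(\ell+\nu)\le\rho\|d^k\|$. Summing the geometric series gives the limit $x^*$ and the distance bound.

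Next, (7) and the convexity parameter of $\bar f_k$ imply, for all $y\in\operatorname{dom}F$, that

$$\sigma_{k+1}(y)\le\bar F_k(x^{k+1})-\bar F_k(y)\le(\xi^k)^\top(x^{k+1}-y)-\frac{\mu+\nu}2\|x^{k+1}-y\|^2\le\frac{\|\xi^k\|^2}{2(\mu+\nu)}.$$

This gives the bound on $w$. Lower semicontinuity and (11) yield $F(x^*)\le F(x^k)$ for all $k$, so $w(x^*)=0$. If some $y\ne x^*$ satisfied $F(y)\le F(x^*)$, strict convexity would give $F((y+x^*)/2)<F(x^*)$, a contradiction. Hence $x^*$ is Pareto optimal.

Finally, let $n=1$, $f_i(x)=cx^2/2$ and $g_i(x)=\nu x^2/2$ for all $i$. Then $x^{k+1}=\frac{\ell-c}{\ell+\nu}x^k$, and one of $c=\mu$ and $c=L$ attains $\rho$. □

**Remark 5.1.** The scaled method of Chen, Tang and Yang [1] is Algorithm 2.1 with $\ell=1$ for the objectives $F_i/L_i$, where $L_i$ and $\mu_i$ denote the individual constants of $f_i$. Their linear factor is $\sqrt{1-\min_i\mu_i/L_i}$. Theorem 5.1 gives the factor $1-\min_i\mu_i/L_i$ for the same method.

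## 6 Conclusion

We found the exact worst case $\ell R/(4k)$ of the multiobjective proximal gradient method for step sizes up to $1/L$. For all longer step sizes below $2/L$, we found the exact asymptotic constant $C(h)$ of the gap to a comparison point. These results single out $6/(5L)$ as the best constant step size, and they lead to a two-stage rule that asymptotically divides the bound (2) by four. We also obtained the optimal linear factor under strong convexity.

Some questions remain open. For $h>1$, our bounds are sharp as $k\to\infty$, but we do not know the exact value for each $k$. For $h>\sqrt5-1$, the asymptotic constant for $w$ in terms of $R$ or $\bar R$ is only shown to lie between $4h^2/(4+h^2)$ and $C(h)$. Moreover, our examples for long steps use nonsmooth terms, so the constants may be smaller when all $g_i$ vanish.
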